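\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Persistence of Local Minimax Points\\ in Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local minimax point is called persistent if every small ${\cal C}^2$ perturbation of the problem has a local minimax point nearby, unique or not. We study persistence for problems with coupled constraints, assuming the linear independence constraint qualification at both levels. Firstly, we introduce an inertia condition, {\sc Property B}, and prove that every isolated local minimax point satisfying it is persistent. This needs no convexity, no concavity and no strict complementarity. Secondly, we prove the converse for definable (for instance, analytic) data with a nontrivial upper level critical cone, provided that the lower level is concave to second order or the upper level satisfies a strong second-order condition. In particular, for such problems with lower level strict complementarity, the lower level Jacobian uniqueness conditions are necessary for persistence. Finally, examples show that strong regularity of the Karush-Kuhn-Tucker (KKT) system is neither necessary nor sufficient for persistence, and that inertia alone cannot decide persistence when both second-order hypotheses fail.

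\vskip 6pt \noindent{\bf Key words}: constrained minimax optimization, local minimax point, persistence, Jacobian uniqueness conditions, strong regularity, copositivity.
\vskip 6pt \noindent{\bf AMS subject classification}: 90C31, 90C47
\end{abstract}

\section{Introduction}

Given $f:\R^n\times\R^m\to\R$ and mappings $h,g,H,G$ with values in $\R^{m_1},\R^{m_2},\R^{n_1},\R^{n_2}$, consider the problem
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)}f(x,y),
\end{equation}
where
$$
\Phi=\{x:H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y:h(x,y)=0,\ g(x,y)\le0\}.
$$
We use the local solutions of Jin, Netrapalli and Jordan \cite{JNJ}, as extended to (\ref{P}) by Dai and Zhang \cite{DZ20}, in the following equivalent form.

\begin{definition}
A feasible point $z^*=(x^*,y^*)$ is a local minimax point if $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $Y(x^*)$ and, for each $\varepsilon>0$ and all $x\in\Phi$ close enough to $x^*$, some $y\in Y(x)$ with $|y-y^*|\le\varepsilon$ satisfies $f(x,y)\ge f(z^*)$. It is isolated if some neighborhood contains no other local minimax point.
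\end{definition}

\begin{definition}
A local minimax point $z^*$ is persistent if, whenever a sequence of data converges to $(f,h,g,H,G)$ in the ${\cal C}^2$ norm on a neighborhood of $z^*$, the corresponding problems eventually have local minimax points converging to $z^*$.
\end{definition}

In nonlinear programming with independent active gradients, every strict local minimizer is persistent: one solves the perturbed problem on a small ball. This argument fails for (\ref{P}), because a global minimax point need not be a local one \cite{JNJ}.

Dai and Zhang \cite{DZ21} proved stability under Jacobian uniqueness conditions at both levels. They also proved strong regularity, in the sense of Robinson \cite{Rob}, under their {\sc Property A}. That property retains the Jacobian uniqueness conditions at the lower level, namely linear independence, strict complementarity and second-order sufficiency, and they asked whether these can be weakened. For games without inequality constraints, nondegenerate Nash and Stackelberg equilibria are known to persist \cite{RBS,FCR}, while the equilibria of bilinear games can be destroyed \cite{MR}. Optimality conditions at degenerate local minimax points are given in \cite{ZPY,MYYZ,MY}. To our knowledge, it has not been determined which of these points survive perturbation.

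We address this question, assuming throughout that the data are ${\cal C}^2$ and that the linear independence constraint qualification (LICQ) holds at both levels. Theorem \ref{th:suf} shows that an isolated local minimax point is persistent under a condition on finitely many inertias, {\sc Property B}. This condition allows the perturbed lower level problem to have several local maximizers, which appear and disappear as $x$ varies. Theorem \ref{th:nec} shows that, for definable data and a nontrivial upper level critical cone, the criterion is exact in two classes. One contains all problems whose lower level is concave or strictly complementary. The other contains all problems satisfying the upper level part of {\sc Property A}. As far as persistence is concerned, this answers the question of \cite{DZ21} for such problems. With lower level strict complementarity no weakening is possible, and without it {\sc Property B} is the exact replacement.

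Section 2 introduces {\sc Property B} and reduces (\ref{P}) to a problem over orthants. Section 3 proves sufficiency. Section 4 proves necessity and gives examples. Section 5 lists what remains open.

{\bf Notation}. The Euclidean norm is $|\cdot|$, and $\BB_r$ is the closed ball of radius $r$ about the origin. For a symmetric matrix $Q$ we write $Q[w]=w^TQw$. We call $Q$ copositive (strictly copositive) on a cone if $Q[w]\ge0$ ($Q[w]>0$) for all nonzero $w$ in the cone. For an index set $J$, $\R^J$ is the subspace of vectors vanishing outside $J$. Homology is singular homology with coefficients in $\mathbb{Z}_2$.

\section{Property B and a Reduced Problem}

Let $z^*$ be a local minimax point, and put $\alpha=\{j:g_j(z^*)=0\}$ and $\beta=\{i:G_i(x^*)=0\}$. LICQ at both levels means that ${\cal J}_y(h,g_\alpha)(z^*)$ and ${\cal J}(H,G_\beta)(x^*)$ have full row rank. Then there are unique multipliers, with $\lambda^*\ge0$ supported on $\alpha$ and $v^*\ge0$ supported on $\beta$, such that
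$$
L=f+\mu^{*T}h-\lambda^{*T}g+u^{*T}H+v^{*T}G
$$
satisfies $\nabla L(z^*)=0$; see \cite{MY} or the proof of Proposition \ref{pr:red}. Let $\alpha_+=\{j:\lambda_j^*>0\}$, $\beta_+=\{i:v_i^*>0\}$ and
$$
\nu=n-n_1-|\beta_+|.
$$
This is the dimension of the affine hull of the upper level critical cone. For $\alpha_+\subset\gamma\subset\alpha$ define
\begin{align*}
T_\gamma&=\{(d_x,d_y):{\cal J}(H,G_{\beta_+})(x^*)d_x=0,\ {\cal J}(h,g_\gamma)(z^*)(d_x,d_y)=0\},\\
V_\gamma&=\{d_y:(0,d_y)\in T_\gamma\}.
\end{align*}

\begin{definition}
{\sc Property B} holds at $z^*$ if, for every $\gamma$ with $\alpha_+\subset\gamma\subset\alpha$, either $\nabla^2_{yy}L(z^*)$ is negative definite on $V_\gamma$, or the restriction of $\nabla^2L(z^*)$ to $T_\gamma$ has at least $\nu+1$ positive eigenvalues.
\end{definition}

\begin{proposition}\label{pr:red}
There are products of lines and half-lines $\X\subset\R^\nu$ and $\Y\subset\R^l$, and a ${\cal C}^2$ function $\hat f$ with $\hat f(0)=0$ and $\nabla\hat f(0)=0$, such that the problem
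\begin{equation}\label{R}
\min_{x\in\X}\ \max_{y\in\Y}\hat f(x,y)
\end{equation}
has the following properties.
\begin{itemize}
\item[{\rm(a)}] The origin is a local minimax point. It is isolated, or persistent under perturbations of $\hat f$, exactly when $z^*$ is isolated, or persistent, for (\ref{P}).
\item[{\rm(b)}] The half-lines of $\Y$ are indexed by $\alpha\setminus\alpha_+$. A linear isomorphism $T_{\alpha_+}\to\R^\nu\times\R^l$ carries $\nabla^2L(z^*)$ to $\nabla^2\hat f(0)$, $T_\gamma$ to $\R^\nu\times\R^J$ and $\{0\}\times V_\gamma$ to $\{0\}\times\R^J$, where $J$ is the complement of $\gamma\setminus\alpha_+$.
\end{itemize}
\end{proposition}
\pf By LICQ we can complete $(H,-G_\beta)$ and $(h,-g_\alpha)$ with affine functions to a ${\cal C}^2$ chart $(\xi(x),\zeta(x,y))$ centered at $z^*$. Since $\xi$ depends only on $x$, the chart preserves local minimax points. After deleting the coordinates $H$ and $h$, both feasible sets are fixed products of lines and half-lines. If $f$ had a negative derivative in a feasible $\xi$-direction, moving in that direction would lower $f$ for all nearby $\zeta$, contrary to the definition. So the first-order conditions hold at both levels. The partial derivatives of $f$ at the origin are $v_i^*$ and $-\lambda_j^*$ along the half-lines and zero along the lines.

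Near the origin, every function ${\cal C}^1$-close to $f$ is strictly increasing in $\xi_i$ for $i\in\beta_+$ and strictly decreasing in $\zeta_j$ for $j\in\alpha_+$. Hence its local minimax points there are exactly those of its restriction to the subspace where these coordinates vanish. Let $\hat f$ be this restriction of $f-f(z^*)$. Data converging in ${\cal C}^2$ give charts, inverse charts and reduced objectives converging in ${\cal C}^2$ on a fixed neighborhood. Conversely, a perturbation of $\hat f$ pulls back to a perturbation of $f$. This proves (a). Part (b) holds because $\nabla L(z^*)=0$ and $L=f$ on the manifold to which we restricted, whose tangent space is $T_{\alpha_+}$. \epf

In the proofs we work with (\ref{R}), write $f$ for $\hat f$, and put
$$
Q(z)=\nabla^2f(z)=\begin{bmatrix}A(z)&B(z)\\B(z)^T&-C(z)\end{bmatrix}.
$$
The argument is omitted at $z=0$. A {\em face} is a set $I$ of $x$-indices, or $J$ of $y$-indices, that contains the indices of all the lines. The {\em support} $J(y)$ is the smallest face $J$ with $y\in\R^J$. When $C_{JJ}$ is nonsingular, we put
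$$
\Psi_{IJ}=A_{II}+B_{IJ}C_{JJ}^{-1}B_{IJ}^T,
$$
and we write $\Psi_J$ if $I$ contains all indices.

A point $z$ is {\em inner stationary} if $\nabla_yf(z)^T(y'-y)\le0$ for all feasible $y'$. In that case $\bar J(z)=\{j:\partial f(z)/\partial y_j=0\}$ contains $J(y)$. It is a KKT point if also $\nabla_xf(z)^T(x'-x)\ge0$ for all feasible $x'$. For faces $J\subset J'$ let
$$
K(J,J')=\{e\in\R^{J'}:e_j\ge0\text{ for }j\in J'\setminus J\}.
$$
If $y$ is a local maximizer of $f(x,\cdot)$, then $C(z)$ is copositive on the critical cone $K(J(y),\bar J(z))$.

Call $J$ {\em definite} if $C_{JJ}\succ0$. {\sc Property B} says that for every other face $J$, $Q$ is positive definite on some subspace $P_J\subset\R^\nu\times\R^J$ of dimension $\nu+1$. Equivalently,
\begin{equation}\label{B}
\text{if $J$ is not definite, then $Q$ is nonpositive on no $|J|$-dimensional subspace of }\R^\nu\times\R^J.
\end{equation}
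In particular, $C_{JJ}$ then has a negative eigenvalue. So all matrices near $Q$ have {\sc Property B}, with the same definite faces and the same subspaces $P_J$.

The minimal cone argument in the next lemma comes from the theory of copositive matrices \cite{CHL}.

\begin{lemma}\label{le:alg}
Let $Q$ have {\sc Property B} and let $J\subset\bar J$ be faces. Then $C$ is strictly copositive on $K(J,\bar J)$ in each of the following cases.
\begin{itemize}
\item[{\rm(a)}] $C$ is copositive on $K(J,\bar J)$.
\item[{\rm(b)}] $J$ is definite, and some nonzero $w=(d,e)\in\R^\nu\times\R^J$ satisfies $Q[w]\le0$, $(B^Td-Ce)_J=0$ and $(B^Td-Ce)_{\bar J\setminus J}\le0$.
\end{itemize}
\end{lemma}
\pf (a) A nonzero $u$ in the cone with $C[u]=0$ minimizes the form there. So $C$ is positive semidefinite and singular on the face $J\cup\{j:u_j\ne0\}$, contrary to (\ref{B}).

(b) Since $J$ is definite, $d\ne0$. Suppose the conclusion fails. Take a minimal $J'$ between $J$ and $\bar J$ such that $C[u]\le0$ for some nonzero $u\in K(J,J')$. Then $J'$ is not definite, $E=J'\setminus J$ is nonempty, and $u_E>0$ by minimality.

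Let $v\in\R^{J'}$ satisfy $C[v]<0$, with its sign chosen so that $v^TCu\le0$. The form is negative on the segment $(u,v]$. By minimality this segment cannot meet the relative boundary of $K(J,J')$, so $v_E>0$.

Choose a nonzero vector $a\ge0$ of which $(B^Td-Ce)_E$ is a multiple. By the preceding paragraph, $C$ is positive semidefinite on $T=\{v\in\R^{J'}:a^Tv_E=0\}$. Moreover, $w$ is $Q$-orthogonal to $\{0\}\times T$. Hence $Q$ is nonpositive on $\R w\oplus(\{0\}\times T)$. This subspace has dimension $|J'|$, contrary to (\ref{B}). \epf

\begin{lemma}\label{le:well}
Let $\bar z$ be inner stationary, let $J(\bar y)\subset J\subset\bar J(\bar z)$, and let $C(\bar z)$ be strictly copositive on $K(J,\bar J(\bar z))$. Then $\bar z$ has a neighborhood $\U\times V$, with $V\subset\Y$ compact and convex, with the following property. If $(x,y)\in\U\times V$ is inner stationary and $J(y)\subset J$, then $f(x,\cdot)$ decreases strictly along every segment in $V$ starting at $y$.
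\end{lemma}
\pf For $y'\in V$ write $e=y'-y=e'+e''$, where $e'\in K(J,\bar J(\bar z))$ and $e''\ge0$ is supported outside $\bar J(\bar z)$. There is a constant $a>0$ such that $\nabla_yf(x,y)^Te\le-a|e''|$. Hence
$$
\nabla_yf(x,y')^Te\le-a|e''|-C(\bar z)[e']+O(|e||e''|)+o(1)|e|^2,
$$
where $o(1)$ tends to zero as the neighborhood shrinks. On a small neighborhood this is negative for $e\ne0$. \epf

\begin{lemma}\label{le:single}
Let $Q(\bar z)$ have {\sc Property B}. Let $z^k\to\bar z$, $z^k\ne\bar z$, be inner stationary points with a common definite support $J$, and suppose that
$$
Q(\bar z)[z^k-\bar z]\le o(|z^k-\bar z|^2).
$$
Then $\bar y$ has a compact neighborhood $V$ in $\Y$ on which $\bar y$ is the unique maximizer of $f(\bar x,\cdot)$ and, for large $k$, $y^k$ is the unique maximizer of $f(x^k,\cdot)$.
\end{lemma}
\pf We have $J(\bar y)\subset J\subset\bar J(\bar z)$. The vector $\nabla_yf(z^k)-\nabla_yf(\bar z)$ vanishes on $J$ and is nonpositive on $\bar J(\bar z)$. So any cluster point of $(z^k-\bar z)/|z^k-\bar z|$ satisfies the hypothesis of Lemma \ref{le:alg}(b) for $Q(\bar z)$. Now apply Lemma \ref{le:well}. \epf

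We also need the standard logarithmic cutoff.

\begin{lemma}\label{le:cut}
Let $P(s)$, $0\le s\le1$, be a smooth path of symmetric matrices with $P(0)=0$, and let $r,\tau>0$. There is a smooth function $p$, supported in $\BB_r$ and equal to $\frac12P(1)[w]$ near $w=0$, such that for each $w$ some $s$ satisfies
$$
|\nabla p(w)-P(s)w|\le\tau|w|,\qquad\|\nabla^2p(w)-P(s)\|\le\tau.
$$
\end{lemma}
\pf Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $s(w)=\chi(\tau'\log(r/|w|))$ and $p(w)=\frac12P(s(w))[w]$. Since $\nabla s=O(\tau'/|w|)$ and $\nabla^2s=O(\tau'/|w|^2)$, it suffices to take $\tau'>0$ small. \epf

\section{Persistence under Property B}

The main step is an existence result. Its proof starts from the linking construction of Rabinowitz's saddle point theorem \cite{Rab} and the general position argument of Lazer and Solimini \cite{LS}. These tools give a critical point with bounds on its Morse index. We must obtain an actual local minimax point, even when the critical points are degenerate and not isolated.

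\begin{proposition}\label{pr:ex}
Let $\nu\ge1$ and let the matrix $Q$ have {\sc Property B}. There is $\eta>0$ with the following property. Let $\X_r=\X\cap\BB_r$ and $\Y_\rho=\Y\cap\BB_\rho$. Let $f$ be any ${\cal C}^2$ function such that, on $\BB_{2r}\times\Y_\rho$,
$$
\|\nabla^2f-Q\|\le\eta,\qquad y^T\nabla_yf(x,y)<0\ \text{ whenever }|y|=\rho.
$$
Then $\min_{\X_r}\max_{\Y_\rho}f$ has a local minimax point with value at most $c_0=\max_{\Y_\rho}f(0,\cdot)$.
\end{proposition}
\pf Call $J$ a {\em threshold face} if it is not definite but arises from a definite face by adding one index. By interlacing and (\ref{B}), $C_{JJ}$ is then nonsingular with exactly one negative eigenvalue. So {\sc Property B} and the inertia formula for Schur complements give $\Psi_J\succ0$. Choose $\eta,\kappa>0$ such that all matrices within $\eta$ of $Q$ have the same definite faces, have form at least $\kappa|w|^2$ on each $P_J$, and satisfy $\Psi_J\succeq\kappa\,{\rm Id}$ for each threshold face.

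Let $D$ be the interior of $\BB_{2r}$, and put
$$
W=D\times\Y_\rho,\qquad W_\infty=\{z\in W:|x|>3r/2\},\qquad F=f+\theta,\qquad\theta(x)=R\,{\rm dist}(x,\X_r).
$$
Here $R>1+\sup_W|\nabla_xf|$ is so large that $F>c_0+1$ for $|x|\ge3r/2$. For a smooth function $p(x)$ with $|\nabla p|\le1$, call $z\in W$ {\em critical} for $F+p$ if it is inner stationary and
\begin{equation}\label{crit}
0\in\nabla_xf(z)+\nabla p(x)+\partial\theta(x).
\end{equation}
Condition (\ref{crit}) forces $x\in\X_r$, and inner stationarity forces $|y|<\rho$. An inner stationary point is {\em regular} if $\bar J(z)$ is definite. It is {\em singular} if $J(y)$ is definite and $\bar J(z)$ is not.

\medskip\noindent{\em Step 1: convexifying at the singular critical points.}
At a singular point some threshold face $J$ lies between $J(y)$ and $\bar J(z)$. So each singular critical point solves, for such a face, the system
\begin{equation}\label{thr}
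z\in W,\qquad y\in\R^J,\qquad(\nabla_yf(z))_J=0,\qquad\text{(\ref{crit})}.
\end{equation}
If $\nabla^2p\succeq-\frac\kappa2{\rm Id}$, this system has at most one solution. Indeed, let $(d,e)$ be the difference of two solutions, and average $\nabla^2f$ over the segment joining them. For the averaged matrix, $e_J=C_{JJ}^{-1}(B^Td)_J$, and monotonicity of $\partial\theta$ gives $\Psi_J[d]\le\frac\kappa2|d|^2$. Thus $d=0$ and $e=0$.

Let $Z$ be the finite set of solutions of the systems (\ref{thr}) for $p=0$. Choose $b>0$ with $A(z)+b\,{\rm Id}\succ0$ on $W$. Suppose $z\in Z$ is inner stationary and $C(z)$ is not copositive on the critical cone. Then fix a vector $e_z$ in that cone with $C(z)[e_z]<0$, and increase $b$ so that
\begin{equation}\label{up}
(d,t)\mapsto Q(z)[(d,te_z)]+b|d|^2\quad\text{is positive definite.}
\end{equation}
Apply Lemma \ref{le:cut}, with $P(s)=sb\,{\rm Id}$, around each $x$-component $\bar x$ of a point of $Z$. This gives functions $p_k(x)$, supported within $1/k$ of these components, such that
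$$
p_k(x)=\tfrac b2|x-\bar x|^2\ \text{ near each }\bar x,\qquad\nabla^2p_k\succeq-\tfrac1k{\rm Id},\qquad p_k\to0\ \text{ in }{\cal C}^1.
$$
Put $F_k=F+p_k$, with $k$ large. A solution of (\ref{thr}) for $p=0$ remains the unique solution for $p=p_k$. A system without solutions remains so, by compactness. Hence all singular critical points of $F_k$ lie in $Z$.

Each such point $z$ is isolated among the critical points of $F_k$ with definite support. Otherwise, normalized differences would converge to a nonzero $(d,e)\in\R^\nu\times\R^J$, with $J$ definite, such that
$$
(B(z)^Td-C(z)e)_J=0,\qquad d^T(A(z)d+B(z)e)+b|d|^2\le0.
$$
This gives $A(z)[d]+b|d|^2+C(z)[e]\le0$, which is impossible.

\medskip\noindent{\em Step 2: surfaces.}
A {\em surface} is a continuous map $\sigma$ from a finite $\nu$-dimensional simplicial complex to $W$ such that the sum of its $\nu$-simplices is a relative cycle generating $H_\nu(W,W_\infty)\cong\mathbb{Z}_2$. Every singular relative cycle in this class gives a surface with the same image. Define
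$$
c_k=\sup_\sigma\ \min F_k\circ\sigma,
$$
and define $c$ in the same way for $F$. Every surface meets $\{0\}\times\Y_\rho$, so $c_k\to c\le c_0$.

Let $V\subset\Y_\rho$ be compact, with boundary $\partial V$ relative to $\Y_\rho$. Suppose $|x|<3r/2$ and $\sigma$ misses $\{x\}\times\partial V$. We write $\deg(\sigma,V,x)\in\mathbb{Z}_2$ for the local degree over $x$ of the first component of $\sigma$, restricted to $\sigma^{-1}(D\times{\rm int}\,V)$. It depends on $V$ only through $\sigma^{-1}(\{x\}\times V)$, and it vanishes if that set is empty. It is constant for $x$ in a ball $\U$ if $\sigma$ misses $\U\times\partial V$.

Call a critical point $z$ of $F_k$ with $F_k(z)=c_k$ {\em covered} if $y$ is a strict local maximizer of $f(x,\cdot)$ and there are surfaces $\sigma_i$ with
$$
\min F_k\circ\sigma_i\to c_k,\qquad\deg(\sigma_i,V,x)=1\quad\text{for large }i.
$$
Here $V$ is a compact neighborhood of $y$ on which $y$ is the unique maximizer. The choice of $V$ does not matter, since the points of $\sigma_i$ in $\{x\}\times V$ converge to $z$.

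In Steps 3 and 4 we fix $k$ and find a covered point. Put $O=\{z\in W:F_k(z)>c_k\}$, which contains $W_\infty$.

\medskip\noindent{\em Step 3: raising a surface.}
Let $S$ be the compact set of critical points of $F_k$ with value $c_k$ and definite support. We claim that for every open $N\supset S$ there is a surface in $O\cup N$.

Take $\bar z\notin S$ with $F_k(\bar z)=c_k$. We show that there are a ball about $\bar z$ and constants $a,s_0>0$ with the following property. For every surface $\sigma$ and every $\tau>0$, there is a continuous field $v$ with $|v|\le1$, defined where $\sigma$ lies in the ball, such that
\begin{equation}\label{lift}
\sigma+sv\in W,\qquad F_k(\sigma+sv)\ge F_k(\sigma)+as^2-\tau\qquad(0\le s\le s_0).
\end{equation}
If (\ref{crit}) fails at $\bar z$, take $v=(d,0)$, where $d$ has positive inner product with all elements of its right-hand side. If $\bar z$ is not inner stationary, take a small multiple of $(0,\hat y-y)$, where $\hat y\in\Y_\rho$ and $\nabla_yf(\bar z)^T(\hat y-\bar y)>0$.

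In the remaining case $J=J(\bar y)$ is not definite. Near $\bar z$, small translations along $P_J$ stay in $W$, and $F_k$ is strongly convex along $P_J$. Let $u(z)$ minimize $F_k(z+\cdot)$ on a fixed small ball in $P_J$. It is continuous in $z$. Since $\dim P_J>\nu$, the map $-u\circ\sigma$ can be approximated uniformly by a nowhere vanishing continuous map $w$ into $P_J$. Put
$$
\sigma'=\sigma+u(\sigma)+w,\qquad v=w/|w|.
$$
Then $F_k(\sigma')\ge F_k(\sigma+u(\sigma))$, so strong convexity gives $F_k(\sigma'+sv)\ge F_k(\sigma')+as^2$. As $\sigma'$ is arbitrarily close to $\sigma$, (\ref{lift}) follows.

Cover the compact set $\{F_k=c_k\}\setminus N$ by the concentric open balls of one third the radius of finitely many such balls, all disjoint from $W_\infty$. Use common constants $a,s_0$. For each ball in turn, replace $\sigma$ by $\sigma+s\chi(\sigma)v$, where $\chi$ is a cutoff function equal to $1$ on the concentric ball of two thirds the radius. Each replacement is a homotopy of surfaces.

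Fix $s$ and $\varepsilon>0$ small. Then a point with $|F_k-c_k|\le\varepsilon$ either stays in $N$ during all the replacements, or receives the full increase $as^2-\tau$ in one of them. Start with $\min F_k\circ\sigma>c_k-\min(\varepsilon,as^2/2)$ and take $\tau$ small. The resulting surface lies in $O\cup N$, as claimed.

\medskip\noindent{\em Step 4: a covered point exists.}
By Step 1, $S$ is the disjoint union of a compact set $S_{\rm reg}$ of regular points and finitely many singular points. Fix small disjoint open neighborhoods $N_z$ of the singular points, and open neighborhoods $N^i$ shrinking to $S_{\rm reg}$ and disjoint from them. Intersect their union with $\{F_k>c_k-1/i\}$ and apply Step 3. We obtain surfaces $\sigma_i$ in $O\cup N^i\cup\bigcup_zN_z$ with $\min F_k\circ\sigma_i\to c_k$.

The class of $\sigma_i$ in $H_\nu(W,O)$ is nonzero. Otherwise the exact sequence of $(W,O,W_\infty)$ would give a surface in $O$, contrary to the definition of $c_k$. By excision, this class is the sum of the images of the local classes of $\sigma_i$ in $H_\nu(N^i,N^i\cap O)$ and in the groups $H_\nu(N_z,N_z\cap O)$. Along a subsequence, one of two cases occurs.

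\smallskip
{\em Case 1: the local class at a singular point $\bar z$ is nonzero.} We may take $N_{\bar z}=\U\times V$ with $\U$ a ball and $V$ convex, so that $F_k$ is strongly convex in $x$ there. Let $x(y)\in\U$ be the minimizer of $F_k(\cdot,y)$, and put
$$
E=\{y\in V:F_k(x(y),y)\le c_k\},\qquad M=\{(x(y),y):y\in E\}.
$$
If $V$ is small, there is $\delta>0$ such that $x(y)+\BB_\delta\subset\U$ and $F_k>c_k$ whenever $|x-x(y)|\ge\delta$. Multiply $u=x-x(y)$ by $\min\{t,\max(1,\delta/|u|)\}$, with $t\ge1$. This deformation does not decrease $F_k$, and for large $t$ it moves any compact subset of $N_{\bar z}\setminus M$ into $O$. Together with excision and the K\"unneth formula, this gives
$$
H_\nu(N_{\bar z},N_{\bar z}\cap O)\cong H_\nu(N_{\bar z},N_{\bar z}\setminus M)\cong H_0(V,V\setminus E).
$$
Since $V$ is path connected, we must have $E=V$, and the group is generated by a disc in $\U\times\{\bar y\}$ about $\bar z$.

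If $C(\bar z)$ were not copositive on the critical cone, then (\ref{crit}), (\ref{up}) and Taylor's formula would give $\bar y+te_{\bar z}\notin E$ for small $t>0$. So it is copositive. By Lemmas \ref{le:alg}(a) and \ref{le:well}, $\bar y$ is the unique maximizer of $f(\bar x,\cdot)$ on the small set $\overline V$. The projection therefore maps $(N_{\bar z},N_{\bar z}\cap O)$ to $(\U,\U\setminus\{\bar x\})$ and sends generator to generator. Thus $\deg(\sigma_i,\overline V,\bar x)=1$, and $\bar z$ is covered.

\smallskip
{\em Case 2: the local class in $N^i$ has nonzero image.} Let $\Sigma$ be the set of all regular inner stationary points in $W$. Apply Lemma \ref{le:well} with $J=\bar J(z)$ at $z\in\Sigma$. It shows that, in a neighborhood $\U\times V$ of $z$, $\Sigma$ is the graph of the unique maximizer of $f(x,\cdot)$ on $V$, which is continuous in $x$. So $\Sigma$ is a topological $\nu$-manifold. Near $S_{\rm reg}$, moving $y$ along the segment to this maximizer does not decrease $F_k$ and ends in a retraction $\pi$ to $\Sigma$. Hence $\pi$ sends the local class to a nonzero element of $H_\nu(\Sigma,\Sigma\cap O)$.

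For a closed subset $E$ of a $\nu$-manifold $\Sigma$, a class in $H_\nu(\Sigma,\Sigma\setminus E)$ is zero if its image in $H_\nu(\Sigma,\Sigma\setminus\{z\})$ is zero for all $z\in E$ \cite[Theorem VI.7.8]{Bre}. So $\pi\circ\sigma_i$ has local degree one at some $z^i\in\pi(N^i)$ with $F_k(z^i)\le c_k$.

Pass to a subsequence with $z^i\to\bar z\in S_{\rm reg}$, and take a small $\U\times V$ as above at $\bar z$. On $\{x^i\}\times V$ we have $F_k\le c_k$. So the points of $\sigma_i$ in this set lie in $N^i$, and for large $i$ they are exactly those that $\pi$ sends to $z^i$. Thus $\deg(\sigma_i,V,x^i)=1$. If $\U$ is small, $\sigma_i$ misses $\U\times\partial V$ for large $i$. Hence $\deg(\sigma_i,V,\bar x)=1$, and $\bar z$ is covered.

\medskip\noindent{\em Step 5: passing to the limit.}
Let $z^k$ be a covered point of $F_k$. Along a subsequence these points have a common definite support $J$ and converge to a critical point $\bar z$ of $F$ with $F(\bar z)=c$. For large $k$ we have $\nabla p_k(\bar x)=0$. Also $y^k-\bar y\in\R^J$, and $\nabla_yf$ vanishes on $J$ at both points. So (\ref{crit}) and monotonicity of $\partial\theta$ give
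$$
(\nabla f(z^k)-\nabla f(\bar z))^T(z^k-\bar z)\le-\nabla p_k(x^k)^T(x^k-\bar x)\le|x^k-\bar x|^2/k.
$$
By Lemma \ref{le:single} there is a compact neighborhood $V$ of $\bar y$, independent of $k$, on which $\bar y$ and $y^k$ are the unique maximizers of $f(\bar x,\cdot)$ and $f(x^k,\cdot)$. If $z^k=\bar z$ along a subsequence, this is immediate from the definition of a covered point.

Choose a ball $\U$ about $\bar x$ and $\delta>0$ with $F\le c-\delta$ on $\U\times\partial V$. Since $z^k$ is covered, there are surfaces $\sigma^k$ with $\min F\circ\sigma^k\to c$ and $\deg(\sigma^k,V,x^k)=1$. For large $k$ they miss $\U\times\partial V$, so they meet $\{x\}\times V$ for every $x\in\U$. Therefore
$$
\max_Vf(x,\cdot)\ge c=f(\bar z)\qquad\text{for all }x\in\U\cap\X_r.
$$
The maximizers tend to $\bar y$ as $x\to\bar x$, so $\bar z$ is a local minimax point. \epf

\begin{theorem}\label{th:suf}
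Let the data of Problem (\ref{P}) be ${\cal C}^2$, and let $z^*$ be an isolated local minimax point at which LICQ holds at both levels. If {\sc Property B} holds or $\nu=0$, then $z^*$ is persistent.
\end{theorem}
\pf If $\nu=0$, then (\ref{R}) is a maximization problem. An isolated local maximizer is strict, and hence persistent. So let $\nu\ge1$.

We claim that, near the origin, no other feasible inner stationary point has definite support and $f\le0$. Suppose such points $z^k$ converge to $0$, with a common support. Taylor's formula gives $Q[z^k]\le o(|z^k|^2)$. By Lemma \ref{le:single}, $y^k$ is the unique maximizer of $f(x^k,\cdot)$ on a fixed compact neighborhood $V$ of $0$. The function $\varphi(x)=\max_Vf(x,\cdot)$ is nonnegative on $\X$ near $0$, and $\varphi(x^k)\le0$. So $x^k$ is a local minimizer of $\varphi$. By uniqueness of the maximizer, $z^k$ is a local minimax point, a contradiction.

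By Lemma \ref{le:alg}(a), $C$ is strictly copositive on $\Y$. We can therefore choose $\rho$, and then $r$, so small that three things hold: the claim applies on $\X_r\times\Y_\rho$; $\max_{\Y_\rho}f(0,\cdot)=0$; and Proposition \ref{pr:ex} applies to all functions ${\cal C}^2$-close to $f$.

Let $f_k\to f$ in ${\cal C}^2$, and let $z^k$ be the local minimax points given by Proposition \ref{pr:ex}. Their supports are definite by Lemma \ref{le:alg}(a). So every cluster point is inner stationary for $f$, has definite support and satisfies $f\le0$. By the claim, $z^k\to0$. The added ball constraints are then inactive for large $k$. \epf

\section{Necessity of Property B}

We prove the converse under either of the following hypotheses at a local minimax point $z^*$.
\begin{itemize}
\item[(L)] $\nabla^2_{yy}L(z^*)$ is negative semidefinite on $V_{\alpha_+}$.
\item[(U)] The restriction of $\nabla^2L(z^*)$ to $T_\alpha$ has at least $\nu$ positive eigenvalues.
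\end{itemize}
Hypothesis (L) is automatic under lower level strict complementarity. It is also automatic if $f$ is concave, $g$ is convex and $h$ is affine in $y$. When $\nabla^2_{yy}L(z^*)$ is negative definite on $V_\alpha$, a Schur complement shows that (U) is the upper level strong second-order condition (v) of {\sc Property A} in \cite{DZ21}.

In Problem (\ref{R}), (L) means $C\succeq0$. Under (U), $Q$ is positive definite on a $\nu$-dimensional subspace of $\R^\nu\times\R^{J(0)}$. Since $C$ is positive semidefinite on $\R^{J(0)}$, this subspace is the graph of a linear map $\Gamma$. The substitution $y\mapsto y+\Gamma x$ preserves $\Y$, $C$ and {\sc Property B}. So under (U) we may assume $A\succ0$.

The data are {\em definable} if their restrictions to a neighborhood of $z^*$ are definable in one o-minimal structure on the real field. Real-analytic data and semialgebraic data are examples. The objective of (\ref{R}) is then definable. We use curve selection, the monotonicity theorem, definable choice and ${\cal C}^1$ cell decomposition \cite{vdDM}.

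Local minimax points are not preserved under limits, so we work with a substitute that is.

\begin{definition}
Let $\varepsilon>0$. A KKT point $z$ of a ${\cal C}^2$ function $F$ on $\X\times\Y$ is an $\varepsilon$-candidate if one of the following holds, with all matrices taken from $\nabla^2F(z)$.
\begin{itemize}
\item[{\rm(i)}] For some faces $I,J$, the point $z$ lies in $\R^I\times\R^J$, $\nabla F(z)$ is orthogonal to this subspace, $C_{JJ}\succeq\varepsilon\,{\rm Id}$ and $\Psi_{IJ}\succeq0$.
\item[{\rm(ii)}] $\X=\R^\nu_+$, $x=0$, and $C_{JJ}\succeq0$ for $J=J(y)$.
\end{itemize}
\end{definition}
If $F_k\to F$ in ${\cal C}^2$, a limit of $\varepsilon$-candidates of $F_k$ of one type is an $\varepsilon$-candidate of $F$ of that type.

\begin{lemma}\label{le:rem}
If $F$ has no $\varepsilon$-candidate in a closed ball $U$, then some function within $3\varepsilon$ of $F$ in ${\cal C}^2$ has no local minimax point in $U$.
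\end{lemma}
\pf Apply Sard's theorem to the gradient of $F$ on each subspace $\R^I\times\R^J$. For almost every $q$, all KKT points of $F-q^Tz$ satisfy strict complementarity and have a nonsingular Hessian on their supports. Replace $F$ by such a function, with $q$ so small that $U$ still contains no $\varepsilon$-candidate. Now $U$ contains finitely many KKT points.

Let $z$ be one of them that is a local minimax point. Let $I,J$ be the supports of $x,y$, and let $\hat Q$ be the Hessian at $z$ restricted to $\R^I\times\R^J$. Then $C_{JJ}\succeq0$. If $C_{JJ}\succ0$, the implicit function theorem gives $\Psi_{IJ}\succeq0$, and hence $\Psi_{IJ}\succ0$. As $z$ is not a candidate, $I$ and $J$ are nonempty and $C_{JJ}$ has a least eigenvalue $\lambda\in[0,\varepsilon)$. Let $e$ be a unit eigenvector for $\lambda$, and put $\hat e=(0,e)$.

If $\lambda=0$, then $\hat Q+t\hat e\hat e^T$ is nonsingular for small $t\ge0$. If $\lambda>0$, first change $B_{IJ}$ arbitrarily little so that $B_{IJ}e\ne0$. Then
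$$
\frac{\det(\hat Q+t\hat e\hat e^T)}{\det\hat Q}=1-\frac t\lambda+\frac t{\lambda^2}\Psi_{IJ}^{-1}[B_{IJ}e],
$$
which is positive on $[0,\lambda]$ and slightly beyond. In both cases we obtain a smooth path $P(s)$ with $P(0)=0$ and $\|P(s)\|\le\varepsilon$, such that $\hat Q+P(s)$ is always nonsingular and $(\hat Q+P(1))[\hat e]>0$.

Extend $P(s)$ by zeros, and add to $F$ the function of Lemma \ref{le:cut}, centered at $z$, with $r$ and $\tau$ small. By strict complementarity, any KKT point $z+w$ with $|w|\le r$ has the same supports as $z$. So $|(\hat Q+P(s))w|\le2\tau|w|$ for some $s$, which forces $w=0$. At $z$, the point $y$ is no longer a local maximizer. Carry this out in disjoint balls at all local minimax points in $U$. \epf

\begin{lemma}\label{le:curve}
Let $f$ be definable. There are a closed ball $U$ about the origin and $\delta_0>0$ such that the following hold for all $\varepsilon>0$ and $0<\delta<\delta_0$.
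\begin{itemize}
\item[{\rm(a)}] $f+\frac\delta2|x|^2$ has no $\varepsilon$-candidate of type {\rm(i)} in $U\setminus\{0\}$. If $A\succ0$, this also holds for $\delta=0$.
\item[{\rm(b)}] $f-\frac\delta2|y|^2$ has no $\varepsilon$-candidate of type {\rm(ii)} in $U\setminus\{0\}$.
\end{itemize}
\end{lemma}
\pf Otherwise, curve selection gives a definable ${\cal C}^1$ curve $(\delta(t),z(t))\to(0,0)$ of such points, with $z(t)\ne0$ and fixed faces $I,J$. A positive definable function tending to zero as $t\downarrow0$ has positive derivative for small $t$. Below, matrices refer to the perturbed function at $z(t)$, and vectors are restricted to $I$ and $J$.

In (a), differentiating the stationarity equations gives
$$
\dot y=C_{JJ}^{-1}B_{IJ}^T\dot x,\qquad\Psi_{IJ}\dot x=-\dot\delta x.
$$
If $x\equiv0$, then $y\equiv0$, which is excluded. So $x^T\dot x>0$. For $\delta>0$ we get $\Psi_{IJ}[\dot x]<0$, a contradiction. For $\delta\equiv0$ we get $\Psi_{IJ}\dot x=0$, which contradicts $A\succ0$.

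In (b), differentiation gives $C_{JJ}\dot y=-\dot\delta y$. So $C_{JJ}[\dot y]<0$, again a contradiction. \epf

\begin{lemma}\label{le:B}
Let $f$ be definable, let $\nu\ge1$, and let {\rm(L)} or {\rm(U)} hold. If {\sc Property B} fails, the origin is not persistent.
\end{lemma}
\pf Take $U$ and $\delta_0$ from Lemma \ref{le:curve}, and let $\varepsilon>0$ be arbitrary. Under (U) put $\delta=0$. Under (L) choose $0<\delta<\min(\varepsilon,\delta_0)$ outside a finite set. In both cases the Hessian of $f+\frac\delta2|x|^2$ at the origin is nonsingular on $\R^I\times\R^J$ whenever $J$ is definite. Put
$$
F=f+\tfrac\delta2|x|^2-\tfrac{\delta'}2|y|^2,\qquad Q'=\nabla^2F(0),\qquad C'=C+\delta'\,{\rm Id},
$$
with $0<\delta'<\min(\varepsilon,\delta_0)$ small. Then $C'$ is strictly copositive on $\Y$, and
\begin{equation}\label{ns}
Q'\text{ is nonsingular on }\R^I\times\R^J\text{ whenever }C'_{JJ}\succeq\varepsilon\,{\rm Id}.
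\end{equation}

For small $\delta'$, $F$ has no $\varepsilon$-candidate in $U\setminus\{0\}$. Type (ii) is excluded by Lemma \ref{le:curve}(b). Nonzero candidates of type (i) would converge to the origin as $\delta'\to0$, by Lemma \ref{le:curve}(a). After normalization they would give a kernel vector excluded by the choice of $\delta$.

Next we find $q$ such that the quadratic model $\frac12Q'[z]-q^Tz$ has no $\varepsilon$-candidate. We write the model up to an additive constant.

\smallskip
{\em Case (L).} Here $C$ is singular, so the least eigenvalue of $C'$ is $\delta'$. Take $z^0=(0,y^0)$ with $y^0\in{\rm int}\,\Y$, and consider
$$
\tfrac12Q'[z-z^0]-\tau x_1.
$$
Suppose that for $\tau=0$ there is a candidate $z$ of type (i). Put $w=z-z^0$ and $u=(x,C_{JJ}'^{-1}B_{IJ}^Tx_I)\in\R^I\times\R^J$. Then $Q'[u]\ge0$ and $u^TQ'w=0$. For $j\notin J$, the $y_j$-components of both $w$ and $Q'w$ are nonpositive, so $Q'[w]\ge0$. Hence $Q'[w-u]\ge0$. But $w-u$ has no $x$-component and $C'\succ0$, so $w=u$. Since $y^0$ is interior, $J$ must contain all indices. This contradicts $\delta'<\varepsilon$.

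By (\ref{ns}), candidates of type (i) stay bounded as $\tau\to0$, so there are none for small $\tau>0$. There are none of type (ii) either. Indeed, $x=0$ forces $y=y^0$, where the derivative in $x_1$ is $-\tau<0$.

\smallskip
{\em Case (U).} Let $J$ be a face violating {\sc Property B}. Then $J$ is not definite and, as $A\succ0$, $C+B^TA^{-1}B$ is positive semidefinite on $\R^J$. Fix $y^0\in\Y$ with support $J$, take $x^0\in{\rm int}\,\X$, and consider
$$
\tfrac12Q'[z-z^0]-R\sum_{j\notin J}y_j.
$$
Let $z=z^0+(d,e)$ be a KKT point. Testing the KKT inequalities with $z^0$ gives
\begin{equation}\label{test}
A[d]+C'[e]+R\sum_{j\notin J}y_j\le0.
\end{equation}
By strict copositivity, $(d,e)$ is bounded independently of $x^0$ and $R\ge0$. Take $x^0$ far from the boundary of $\X$ and $R$ large. Then $Ad+Be=0$ and $e\in\R^J$. So (\ref{test}) reads $(C'+B^TA^{-1}B)[e]\le0$, and $z=z^0$. At $z^0$ strict complementarity holds, $x^0$ is interior, and $C'_{JJ}$ has an eigenvalue at most $\delta'$. Hence $z^0$ is not an $\varepsilon$-candidate.

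\smallskip
Now $F-tq^Tz$ has no $\varepsilon$-candidate in $U$ for small $t>0$. Otherwise such candidates $z_t$ would converge to the origin along a sequence $t\to0$. They would satisfy $z_t=O(t)$, by (\ref{ns}) for type (i) and by strict copositivity for type (ii). A cluster point of $z_t/t$ would then be an $\varepsilon$-candidate of the model.

By Lemma \ref{le:rem}, a function within $O(\varepsilon)$ of $f$ has no local minimax point in $U$. Since $U$ does not depend on $\varepsilon$, the origin is not persistent. \epf

\begin{lemma}\label{le:iso}
Let $\varphi$ be a definable ${\cal C}^1$ function, and let $0$ be a local minimizer of $\varphi$ on $\X$ that is a limit of other local minimizers. Then there are a ball about $0$ and a ${\cal C}^2$ function $p$ such that $\varphi+tp$ has no local minimizer on $\X$ in this ball for $0<t\le1$.
\end{lemma}
\pf The function $\varphi$ is constant along a definable curve of local minimizers ending at $0$, so the minimizer $0$ is not strict.

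Let $\Lambda$ be the set of pairs $(r,a)$ of positive numbers such that $\varphi-\frac a2|x|^2$ has a stationary point on $\X$ of norm $r$. If $\Lambda$ had interior, there would be a ${\cal C}^1$ selection $x(r,a)$ of such points, with constant support, on an open rectangle. Then $\varphi(x(r,a))$ would have partial derivative $ar$ in $r$ and $0$ in $a$, which is impossible. So, over some interval $(0,r_0]$, $\Lambda$ is a finite union of graphs of positive continuous functions.

Choose $a\in{\cal C}^1[0,r_0]$ that is positive and below all these graphs on $(0,r_0]$, and put $p(x)=-\int_0^{|x|}a(s)s\,ds$. Then $\nabla p(x)=-a(|x|)x$, so $\varphi+tp$ has no stationary point with $0<|x|\le r_0$. Nor is $0$ a local minimizer, since it was not strict for $\varphi$ and $p(x)<0$ for $x\ne0$. \epf

\begin{theorem}\label{th:nec}
Let the data of Problem (\ref{P}) be ${\cal C}^2$ and definable. Let $z^*$ be a local minimax point at which LICQ holds at both levels and {\rm(L)} or {\rm(U)} holds. Then the following are equivalent.
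\begin{itemize}
\item[{\rm(a)}] $z^*$ is persistent.
\item[{\rm(b)}] $z^*$ is isolated, and either {\sc Property B} holds or $\nu=0$.
\end{itemize}
\end{theorem}
\pf Theorem \ref{th:suf} gives (b)$\Longrightarrow$(a). Assume (a). If $\nu=0$, apply Lemma \ref{le:iso} to $-f$ on $\Y$. If $\nu\ge1$, {\sc Property B} holds by Lemma \ref{le:B}, and it remains to prove that the origin is isolated.

Under (U), $A\succ0$ and $C$ is strictly copositive on $\Y$. Complementarity gives $A[x]+C[y]=o(|z|^2)$ at KKT points, so the origin is an isolated KKT point.

Under (L), {\sc Property B} means $C\succ0$. Then $\varphi(x)=\max_{\Y\cap\BB_\rho}f(x,\cdot)$ is definable and ${\cal C}^1$ near $0$ for small $\rho$. The local minimax points of $f+tp(x)$ near the origin correspond to the local minimizers of $\varphi+tp$. So Lemma \ref{le:iso} applies. \epf

\begin{corollary}
Let $z^*$ be a local minimax point with definable ${\cal C}^2$ data, LICQ at both levels and $\nu\ge1$.
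\begin{itemize}
\item[{\rm(a)}] Under lower level strict complementarity, $z^*$ is persistent if and only if it is isolated and the lower level Jacobian uniqueness conditions hold. Without constraints, the latter conditions reduce to $\nabla^2_{yy}f(z^*)\prec0$.
\item[{\rm(b)}] If $f$ is concave, $g$ is convex and $h$ is affine in $y$, then $z^*$ is persistent if and only if it is isolated and $\nabla^2_{yy}L(z^*)$ is negative definite on $V_{\alpha_+}$.
\item[{\rm(c)}] Under {\rm(U)}, $z^*$ is persistent if and only if {\sc Property B} holds.
\end{itemize}
\end{corollary}

\noindent{\bf Example 4.1} (Persistence and strong regularity are independent). For $a\ge0$, consider
$$
f=\tfrac12x^2+x(y_1-y_2)-\tfrac12|y|^2-ay_1y_2\qquad\text{on }\R\times\R^2_+.
$$
The origin is a saddle point with quadratic growth in both variables, and (U) holds. We have
$$
C=\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad C+B^TA^{-1}B=\begin{bmatrix}2&a-1\\a-1&2\end{bmatrix}.
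$$
So the origin is persistent exactly when $a<1$ or $a>3$. Eliminating $x$ turns the KKT system into a linear complementarity problem with the second matrix. It is strongly regular exactly when that matrix has positive principal minors \cite{Rob}, that is, when $a<3$. Thus for $1\le a<3$ the point is strongly regular but not persistent. For $a>3$ it is persistent but not strongly regular.

\medskip
\noindent{\bf Example 4.2} (Without (L) and (U), inertia does not decide). On $\R^2_+\times\R^2_+$ let
$$
f_b=\tfrac12|x|^2+4x_1x_2+b(x_1-x_2)(y_1-y_2)-\tfrac12|y|^2-4y_1y_2.
$$
The origin is a saddle point. Each principal minor of $\nabla^2f_b$ is a nonzero constant times $1+b^2ss'$, with $s,s'\in\{0,1,-\frac23\}$. So every principal submatrix has the same inertia for $b=0$ and $b=1$, and {\sc Property B} fails for both.

For $b=1$ the origin is not persistent. Add $t(y_1+y_2-2x_1-2x_2)$ with $t>0$; by scaling we may take $t=1$. At a local maximizer we have $y\ne0$, and $\bar J(z)\ne\{1,2\}$ because $C$ is not copositive on any half-plane. By symmetry assume $y_2=0$, so that $y_1=1+x_1-x_2>0$. The local value function then has gradient $(2x_1+3x_2-1,\ 3x_1+2x_2-3)$. Its only local minimizer on $\R^2_+$ is $(0,\frac32)$, where $y_1<0$. So there is no local minimax point.

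For $b=0$ the origin is persistent. Let $F_k\to f_0$ in ${\cal C}^2$ and $t_k=|\nabla F_k(0)|$. If $t_k=0$ and $k$ is large, the origin is a local saddle point of $F_k$. Otherwise, along subsequences, $t_k^{-2}(F_k(t_kz)-F_k(0))$ converges locally in ${\cal C}^2$ to $f_0-q^Tz$ with $q\ne0$. This separable function has a global saddle point $\bar z$, which is an isolated KKT point. If $q_y\ne0$, then $\bar J(\bar z)\ne\{1,2\}$ as before, so all relevant faces are definite. If $q_x\ne0$, then in the same way $A$ is positive definite on the span of the upper level critical cone. In either case {\sc Property B} holds at $\bar z$. Theorem \ref{th:suf} gives local minimax points of $F_k$ of norm $O(t_k)$.

\medskip
\noindent{\bf Example 4.3} (Necessity depends on the ${\cal C}^2$ topology). Let $f=-x^2+4xy^2-y^4$ on $\R_+\times\R$. The origin is a local minimax point, and by Theorem \ref{th:nec} it is not persistent. Yet it survives every small ${\cal C}^4$ perturbation $F$.

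To see this, work with $|y|\le\rho$. Let $\xi(y)$ maximize $F(\cdot,y)$ without the constraint $x\ge0$, and put $\psi(y)=F(\xi(y),y)$. Then $\xi$ and $\psi'$ are ${\cal C}^3$-close to $2y^2$ and $12y^3$. A local maximizer $y$ of $F(0,\cdot)$ with $\xi(y)>0$ gives a local minimax point $(0,y)$, so assume there is none. Then $\xi$ has zeros $y_-\le y_+$ enclosing a maximizer of $F(0,\cdot)$, and $\psi'(y_+)\le0\le\psi'(y_-)$.

Let $r_-$ and $r_+$ minimize $\psi$ on $[-\rho,y_-]$ and $[y_+,\rho]$. Then $\psi'(r_\pm)=0$. Inverting $\xi$ on these intervals shows that $(\xi(r_\pm),r_\pm)$ is a local minimax point as soon as $r_\pm$ is a local maximizer of $F(\xi(r_\pm),\cdot)$. This is so if $r_-=r_+$. Otherwise, since $F_{yy}=\psi''+F_{xx}\xi'^2$ along the graph of $\xi$, the sum of $F_{yy}$ at the two points is at most $(12-16+o(1))(r_+-r_-)^2$. So $F_{yy}<0$ at one of them.

\section{Some Concluding Remarks}

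Under LICQ at both levels, {\sc Property B} makes an isolated local minimax point persistent. For definable data with $\nu\ge1$, it is also necessary whenever (L) or (U) holds. These hypotheses cover concave lower level problems and the setting of {\sc Property A} with its lower level second-order and strict complementarity conditions removed.

Several questions remain. We have not characterized persistence when both (L) and (U) fail, and Example 4.2 shows that such a characterization must use more than inertia. We have not treated problems without LICQ, or necessity for data that are not definable. Finally, Example 4.3 shows that more points survive when perturbations must be small in a higher-order norm, and it would be interesting to determine which ones.

\begin{thebibliography}{99}
\bibitem{Bre} G. E. Bredon, {\em Topology and Geometry}, Springer, New York, 1993.
\bibitem{CHL} R. W. Cottle, G. J. Habetler and C. E. Lemke, On classes of copositive matrices, {\em Linear Algebra Appl.} 3 (1970), 295--310.
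\bibitem{DZ20} Y.-H. Dai and L. Zhang, Optimality conditions for constrained minimax optimization, arXiv:2004.09730.
\bibitem{DZ21} Y.-H. Dai and L. Zhang, Stability for constrained minimax optimization, arXiv:2111.05680.
\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, {\em Duke Math. J.} 84 (1996), 497--540.
\bibitem{FCR} T. Fiez, B. Chasnov and L. J. Ratliff, Implicit learning dynamics in Stackelberg games: equilibria characterization, convergence analysis, and empirical study, {\em Proc. ICML}, 2020.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan, What is local optimality in nonconvex-nonconcave minimax optimization?, arXiv:1902.00618.
\bibitem{LS} A. C. Lazer and S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, {\em Nonlinear Anal.} 12 (1988), 761--775.
\bibitem{MYYZ} X. Ma, W. Yao, J. J. Ye and J. Zhang, Calm local optimality for nonconvex-nonconcave minimax problems, arXiv:2306.17443.
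\bibitem{MY} X. Ma and J. J. Ye, Calm local optimality for couple-constrained minimax problems, arXiv:2510.03861.
\bibitem{MR} E. Mazumdar and L. J. Ratliff, Local Nash equilibria are isolated, strict local Nash equilibria in `almost all' zero-sum continuous games, arXiv:2002.01007.
\bibitem{Rab} P. H. Rabinowitz, {\em Minimax Methods in Critical Point Theory with Applications to Differential Equations}, AMS, Providence, 1986.
\bibitem{RBS} L. J. Ratliff, S. A. Burden and S. S. Sastry, On the characterization of local Nash equilibria in continuous games, arXiv:1411.2168.
\bibitem{Rob} S. M. Robinson, Strongly regular generalized equations, {\em Math. Oper. Res.} 5 (1980), 43--62.
\bibitem{ZPY} G. Zhang, P. Poupart and Y. Yu, Optimality and stability in non-convex smooth games, arXiv:2002.11875.
\end{thebibliography}

\end{document}
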